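# Bounded exact confidence intervals from separated logistic data

Claude

*Autonomous unpublished manuscript*

## Summary

Lewis & Battey (2024) proved that separation forces exact confidence sets in logistic regression to be unbounded. Their unconditional result holds the design fixed and allows only a few observations on the separating hyperplane. We show that neither restriction can be removed. The intervals constructed here have finite-sample coverage for every coefficient vector. Their lengths are evaluated for $p$ Gaussian covariates with well-conditioned covariance and bounded signal.

When $N$ covariate vectors are each observed twice and $p/N\to\kappa\in(3/4,1)$, the profile likelihood is flat with probability tending to one. Nevertheless, an interval that is exact for every fixed duplicated design has root-$N$ length at sufficiently sparse coefficient vectors. At zero signal we find the largest limiting probability with which any such interval can be bounded; the transition occurs when $N-p$ is of order $N^{1/2}$.

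For a random sample of size $n$ with $p/n\to\kappa\in(1/2,1)$, coverage conditional on the design requires the whole real line. Yet an interval whose marginal coverage holds for every covariate distribution shrinks to a point, without sparsity. This is impossible when $\kappa>1$.

*Some key words:* Ancillarity; Distribution-free inference; Logistic regression; Quasi-complete separation; Replication.

## 1. Introduction

### 1.1. Background

Let $Y_1,\ldots,Y_n\in\{-1,1\}$ be independent given covariates $x_1,\ldots,x_n\in\mathbb R^p$, with
$$\mathrm{pr}(Y_i=1\mid x_i)=\pi(x_i^T\beta^*),\qquad \pi(t)=e^t/(1+e^t).\tag{1}$$
A vector $v\ne0$ separates the data if $Y_ix_i^Tv\ge0$ for all $i$. We call an observation with $x_i^Tv=0$ a tie, and separation is complete if there are no ties. Separation prevents the existence of the maximum likelihood estimator (Albert & Anderson, 1984) and is typical once $p/n$ passes a threshold (Candès & Sur, 2020).

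Lewis & Battey (2024) showed that the difficulty extends to exact inference. Suppose that some separating vector has $v_1\neq0$. By their Theorem 1, a confidence set for $\beta_1^*$ is unbounded if its coverage holds conditionally on the sufficient statistics for the other coefficients. By their Theorem 2, the same is true of any set with coverage $1-\vartheta$ at the given design, provided that the number $m$ of ties satisfies $\vartheta<2^{-m}$. If separation is complete and $v_1=0$, the set is the real line. They concluded that bounded sets require further assumptions, and developed an estimator that is consistent when a consistent pilot estimate of the linear predictor is assumed to exist.

Two questions determine the reach of that conclusion. At the 95% level the condition $\vartheta<2^{-m}$ admits at most four ties: is this an artefact of the proof? Further, their application to separated data has randomly sampled covariates: does the obstruction persist if coverage is averaged over such sampling, from a completely unknown distribution?

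### 1.2. Our approach

Both answers are negative. Throughout, coverage is required for all $\beta^*\in\mathbb R^p$ and all sample sizes. Conditions on the signal or on the covariate distribution enter only when we evaluate length.

The first construction observes each covariate vector twice. Products of paired residuals measure the error of a pilot estimate, so its accuracy can be checked from the data. For Gaussian covariates and sufficiently sparse, bounded coefficients, this gives root-$n$ intervals where the profile likelihood is constant (Theorem 1). Consequently, the bound on the number of ties cannot be replaced by any diverging bound (Corollary 1). At zero signal, a matching impossibility result shows exactly where duplication stops helping (Theorem 2).

The second construction needs no duplication, sparsity or consistent pilot. Gradient descent on the population log-likelihood produces a vector that we never observe. We estimate linear functions of an approximation to this vector, and test whether it nearly solves the population score equation. The resulting interval is valid for every covariate distribution. It shrinks for well-conditioned Gaussian designs with bounded signal and $p/n\to\kappa<1$ (Theorem 3), and no such result holds for $\kappa>1$ (Theorem 4).

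### 1.3. Related work

Geyer (2009) developed one-sided intervals for separated data, and Kosmidis (2026) characterised the contrasts whose profile likelihood is flat. The finite-sample regions of Wasserman et al. (2020) and Chardon et al. (2026) are valid for all designs and parameters. Being upper level sets of a likelihood, they are unbounded along every separating vector.

Inference beyond the separation threshold is available from penalised estimators (Bellec, 2022; Sterzinger & Kosmidis, 2023) and from moments (Chen et al., 2024). Those guarantees are asymptotic and restrict the covariate distribution. We know of no earlier interval that is typically bounded when the profile likelihood is flat and whose coverage restricts neither the coefficients nor the covariates.

Several ingredients have precedents. Robins & van der Vaart (2006) built confidence sets by estimating the loss of a pilot. Carpentier et al. (2018) and Lee & Barber (2021) used repeated observations for this purpose. Mukherjee et al. (2015) showed that replication changes detection limits in binary regression, using second-moment calculations like that behind Theorem 2. Kong & Valiant (2018) estimated properties of a classifier that cannot itself be learned. Cesa-Bianchi et al. (2011) used products of independent copies to estimate nonlinear gradients without bias. That conditioning on a design can be costly was shown for linear regression by Brown (1990).

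## 2. Notation and framework

The parameter of interest is $\alpha^T\beta^*$ for a deterministic unit vector $\alpha$, and $\vartheta\in(0,1)$ is fixed. Write $Z_i=(Y_i+1)/2$. The Euclidean and operator norms are both written $\|\cdot\|$. The standard normal distribution function is $\Phi$, with quantiles $z_{1-\vartheta}$.

We consider two sampling schemes. In a *duplicated design*, $n=2N$ and each of $x_1,\ldots,x_N$ has two independent responses $Y_i,Y_i'$. The number of discordant pairs, those with $Y_i\neq Y_i'$, is $D$. In a *random sample*, $n=N$ and the $x_i$ are independent draws from a distribution $F$, each with one response. In both cases $X$ has rows $x_1^T,\ldots,x_N^T$.

A set $I\subseteq\mathbb R$ computed from the data is *design-exact* if
$$\mathrm{pr}(\alpha^T\beta^*\in I\mid X)\ge1-\vartheta\qquad\text{for all }X\text{ and }\beta^*.$$
This is the unconditional exactness of Lewis & Battey (2024). For a random sample, $I$ is *sampling-exact* if
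$$\mathrm{pr}(\alpha^T\beta^*\in I)\ge1-\vartheta\qquad\text{for all }F\text{ and }\beta^*.$$
Limits are taken as $N\to\infty$, with $p$, $\alpha$, $F$ and $\beta^*$ allowed to depend on $N$. When the covariates are random, probabilities refer to the joint distribution unless conditioning is shown.

## 3. Exact inference with separated data

### 3.1. Two separated regimes

**Proposition 1.** *Let $x_1,\ldots,x_N$ be independent $N_p(0,\Sigma)$, with $\Sigma$ nonsingular and $p<N$, and let $\beta^*$ be arbitrary. The following hold with probability tending to one.*

*(a) For a random sample with $\liminf p/N>1/2$, some $v$ with $\alpha^Tv=0$ completely separates the data.*

*(b) For a duplicated design with $\liminf p/N>3/4$, there are separating vectors $v_+,v_-$ with $\alpha^Tv_-<0<\alpha^Tv_+$.*

In case (a), every design-exact set equals $\mathbb R$, by Theorem 2 of Lewis & Battey (2024). In case (b), their Theorem 1 makes every exact conditional set unbounded in both directions. The likelihood is also non-decreasing along both $v_+$ and $v_-$, so the profile likelihood of $\alpha^T\beta^*$ is constant. However, every separating vector then has at least $2D$ ties, so their Theorem 2 does not apply when $D$ is large.

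### 3.2. A first example

Let $D_0$ be the smallest integer for which $\mathrm{pr}\{\mathrm{Bin}(p-1,1/2)\ge D_0\}<\vartheta$.

**Proposition 2.** *Consider a duplicated design in which any $p$ rows of $X$ are linearly independent. There is a finite $\rho(X)$ such that reporting $[-\rho(X),\rho(X)]$ when $D\ge D_0$, and $\mathbb R$ otherwise, has coverage at least $1-\vartheta$ for every $\beta^*$.*

The reason is that a very large coefficient vector makes all but $p-1$ pairs nearly deterministic. It therefore cannot explain many more than $p/2$ discordant pairs. For example, take Gaussian covariates, $N=1000$, $p=850$, $\beta^*=0$ and $\vartheta=0.05$. With probability above $0.99$, the profile likelihood is flat and this exact interval is bounded.

## 4. Preliminary results

For $K\ge1$, call a distribution $\nu$ on $\mathbb R^p$ *$K$-regular* if, for every unit vector $u$,
$$\int(x^Tu)^2\,d\nu\le K,\qquad \int\min(|x^Tu|,1)\,d\nu\ge1/K.$$
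We call $X$ $K$-regular if the empirical distribution of its rows is. This is an observable property, and it implies that $p\le N$ and $\max_i\|x_i\|^2\le KN$.

Put $\tilde x=x\,1\{\|x\|^2\le KN\}$, let $\tilde F$ be its distribution when $x\sim F$, and set $\bar K=4K/\vartheta$.

**Proposition 3.** *For a random sample, if $\tilde F$ is not $\bar K$-regular then $X$ is $K$-regular with probability at most $\vartheta$.*

Thus a procedure that reports $\mathbb R$ whenever $X$ is not $K$-regular needs to be analysed only for regular $\tilde F$. Truncation leaves the population score equation intact, because
$$s(\theta)=E[\{Z-\pi(\tilde x^T\theta)\}\tilde x]=\int\{\pi(x^T\beta^*)-\pi(x^T\theta)\}x\,d\tilde F.\tag{2}$$

The next result uses a pilot without assuming, for coverage, that it is accurate.

**Proposition 4.** *Let $b\in\mathbb R^p$ be fixed or computed from independent data. There is a design-exact interval for duplicated designs, and a sampling-exact interval for random samples, with the following property. Suppose that, for some fixed $K$, $X$ is $K$-regular with probability tending to one, that $\|\beta^*\|=O(1)$, and that $\|b-\beta^*\|=o_P(1)$. Then the length is*
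$$O_P(N^{-1/2}+\|b-\beta^*\|^2).$$
*The intervals do not depend on $K$.*

## 5. Main results

### 5.1. Assumptions

None of the following conditions is needed for coverage, and the procedures do not depend on the constants in them.

*Condition 1.* The $x_i$ are independent and identically distributed. For a fixed $K_0$, $\|\beta^*\|\le K_0$, $E\exp\{(x_1^Tu)^2/K_0\}\le2$ for all unit $u$, and $X$ is $K_0$-regular with probability tending to one.

*Condition 2.* The $x_i$ are independent $N_p(0,\Sigma)$, the eigenvalues of $\Sigma$ are bounded away from zero and infinity, $\|\beta^*\|=O(1)$, and $p/N\to\kappa\in(0,1)$.

*Condition 3.* The number of non-zero entries of $\beta^*$ is $O(N^{1/2-\xi})$ for some $\xi\in(0,1/2)$.

Condition 2 implies Condition 1, by Lemma S2. Condition 3 is the sparsity assumption in Proposition 8 of Lewis & Battey (2024).

### 5.2. Duplicated designs

**Theorem 1.** *For duplicated designs there is a design-exact interval whose length is $O_P(n^{-1/2})$ under Conditions 2 and 3.*

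When $\kappa>3/4$, the parametric rate is therefore attained on data whose profile likelihood is constant.

**Corollary 1.** *Let $m_n\to\infty$, however slowly. There are full-rank designs with $n$ observations and $p<n$, and intervals for $\beta_1^*$ with coverage at least $1-\vartheta$ for every $\beta^*$, such that the following hold at $\beta^*=0$. The length tends to zero in probability. With probability tending to one, there are separating vectors with first entries of both signs, each having at most $m_n$ ties.*

The next theorem locates the point at which bounded intervals do become impossible.

**Theorem 2.** *Consider a duplicated design with independent $N_p(0,\Sigma)$ rows, $\Sigma$ nonsingular, $p<N$ and $\beta^*=0$. If $(N-p)/N^{1/2}\to a\in[0,\infty]$, then*
$$\sup_I\ \mathrm{pr}(I\text{ is bounded})\to\Phi(a-z_{1-\vartheta}),$$
*where the supremum is over design-exact sets. The rule in Proposition 2 attains the limit.*

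Separation is already typical when $N-p$ is a fraction of $N$ smaller than one quarter. Bounded exact intervals survive until $N-p$ is of order $N^{1/2}$.

### 5.3. Random samples

**Theorem 3.** *There is a sampling-exact interval whose length is $o_P(1)$ under Condition 1, and hence under Condition 2. Under Conditions 2 and 3 its length is $O_P(n^{-1/2})$.*

For $1/2<\kappa<1$, the same data thus yield either the whole line or a shrinking interval, according to whether coverage is conditional on the design. Conditional coverage must protect against coefficient vectors tailored to the realised $X$. Marginal coverage need only protect against pairs $(F,\beta^*)$ chosen beforehand.

**Theorem 4.** *Let $p\ge n+2$, $F=N_p(0,I_p)$ and $\beta^*=0$. Every sampling-exact set is unbounded with probability at least*
$$(1-\vartheta)^2\,\frac{(p-n)(p-n-1)}{p(p-1)}.$$
*In particular, its length cannot tend to zero in probability if $p/n\to\kappa>1$.*

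### 5.4. The construction without a pilot

Fix $K\ge1$ and $\epsilon\in(0,1]$. We describe an interval that is either $\mathbb R$ or of length $2\epsilon$. With $c(\cdot)$ as in Lemma S1, set
$$\delta=c(\bar K)\epsilon/10,\quad J=\lceil2\bar K/\delta^2\rceil,\quad \zeta=\delta/(3J\bar K^{1/2}),\quad A=72K^3.$$
Lemma S4 provides polynomials $q$ and $R$, of degree at most some $d\ge1$, such that
$$\{q(t)-\pi(t)\}^2\le\zeta^2R(t),\qquad R(t)\le e^{t^2/A}\qquad(t\in\mathbb R).\tag{3}$$
For $f(t)=\sum_kf_kt^k$, write $f[t_1,\ldots,t_d]=\sum_kf_kt_1\cdots t_k$. If the arguments are independent with common mean $t$, this has expectation $f(t)$. Let $h_j$ clip its argument to $[-M_j,M_j]$, where
$$M_0=\log n,\qquad M_j=(\log n)^{2j+1}(M_0\cdots M_{j-1})^{2d}.$$

Attach an independent uniform variable $U_i\in[0,1]$ to each observation, and start from $\hat\theta_0=0$. Given $d$ copies $\hat\theta_j^{(1)},\ldots,\hat\theta_j^{(d)}$ computed from disjoint data, and a fresh block $B$ of $l$ observations, define
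$$t_{ik}=h_j(\tilde x_i^T\hat\theta_j^{(k)}),\qquad \hat g_j=\frac2l\sum_{i\in B}U_i\{Z_i-q[t_{i1},\ldots,t_{id}]\}\tilde x_i,$$
$$\hat r_j=\frac2l\sum_{i\in B}U_iR[t_{i1},\ldots,t_{id}],\qquad \hat\theta_{j+1}=\hat\theta_j^{(1)}+\hat g_j/\bar K.$$

From disjoint data compute two copies $\hat\theta_J,\hat\theta_J'$, two copies $\hat g_J,\hat g_J'$, and one $\hat r_J$. The number of blocks required does not depend on $n$, and we take $l$ as large as possible, so that $l\asymp n$. Report $\alpha^T\hat\theta_J\pm\epsilon$ if
$$X\text{ is }K\text{-regular},\qquad\hat\theta_J^T\hat\theta_J'\le10K^2,\qquad \hat g_J^T\hat g_J'\le10\delta^2,\qquad\hat r_J\le4,\tag{4}$$
and $n$ exceeds a constant $n_0(K,\epsilon,\vartheta)$. Otherwise report $\mathbb R$.

The third check in (4) tests the score equation. The fourth tests whether the polynomial approximation is adequate for the unknown $F$, which is why coverage requires no tail condition.

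## 6. Discussion

The theorems of Lewis & Battey (2024) are unaffected, but separation alone does not rule out bounded exact intervals. With duplicated designs, coverage needs no assumption beyond model (1). With complete separation, independent sampling from an arbitrary distribution suffices, at the price of giving up coverage conditional on the design.

The constructions establish what is possible and are not offered for routine use. Their constants are large, and we give no efficient algorithm for checking regularity. We have not determined the best rate in Theorem 3 without sparsity, the behaviour of sampling-exact sets when $p/n\to1$, or whether design-exact intervals can shrink at general dense coefficients in separated duplicated designs.

## Supplementary material

### S1. Proofs of main results

*Proof of Proposition 1.* Let $\mathcal U$ be a $(p-2)$-dimensional subspace orthogonal to $\Sigma^{1/2}\beta^*$ and $\Sigma^{-1/2}\alpha$. The projections of the $\Sigma^{-1/2}x_i$ on $\mathcal U$ are standard normal and independent of the responses. Every $v\in\Sigma^{-1/2}\mathcal U$ has $\alpha^Tv=0$.

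By Wendel (1962), $k$ independent standard normal points in $\mathbb R^r$ lie in a common open half-space through the origin with probability $\mathrm{pr}\{\mathrm{Bin}(k-1,1/2)\le r-1\}$. Applying this to the projections multiplied by $Y_i$ proves (a).

For (b), restrict further to the part of $\mathcal U$ orthogonal to the projections of the discordant rows. Given the responses, some vector in this subspace strictly separates the concordant rows with probability
$$\mathrm{pr}\{\mathrm{Bin}(N-D-1,1/2)\le p-3-D\}.$$
This tends to one in probability, since $D\le N/2+o_P(N)$ and $\liminf p/N>3/4$. Call the resulting separating vector $v$. When $D<p$, almost surely $\alpha$ lies outside the span of the discordant rows. Hence some $w$ orthogonal to those rows has $\alpha^Tw=1$. Take $v_\pm=v\pm tw$ for small $t>0$. ∎

*Proof of Proposition 2.* By compactness and linear independence, the $p$th smallest value of $|x_i^Tu|$ is bounded away from zero over unit vectors $u$. So, uniformly as $\|\beta^*\|\to\infty$, all but $p-1$ pairs have vanishing probability of discordance. Each remaining pair is discordant with probability at most $1/2$. By the definition of $D_0$, there is a $\rho(X)$ such that $\mathrm{pr}(D\ge D_0\mid X)\le\vartheta$ whenever $\|\beta^*\|>\rho(X)$. If $\|\beta^*\|\le\rho(X)$, the set always covers. ∎

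*Proof of Proposition 3.* If $X$ is $K$-regular then $\tilde x_i=x_i$ for all $i$. Suppose that $\mu=E(\tilde x^Tu)^2>\bar K$ for some unit $u$. Since $(\tilde x^Tu)^2\le KN$, the corresponding sample mean has variance at most $K\mu$. By Chebyshev's inequality, it is at most $K$ with probability at most $4K/\mu\le\vartheta$.

Suppose instead that $E\min(|\tilde x^Tu|,1)<1/\bar K$. By Markov's inequality, the corresponding sample mean reaches $1/K$ with probability at most $K/\bar K\le\vartheta$. ∎

*Proof of Proposition 4.* Condition on $b$. We construct an interval for a given integer $K$ and error probability $\vartheta$. Intersecting these over $K$, with error probabilities $\vartheta2^{-K}$, removes the dependence on $K$.

Report $\mathbb R$ unless $N\ge2$, $X$ is $K$-regular and $\|b\|\le K$. We may therefore suppose that $p\le N$ and, for a random sample, that $\tilde F$ is $\bar K$-regular, by Proposition 3. Constants below depend only on $K$ and $\vartheta$.

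*Step 1: measuring the error of the pilot.* For a duplicated design, condition on $X$ and put
$$T=N^{-1}\sum_i\{Z_i-\pi(x_i^Tb)\}\{Z_i'-\pi(x_i^Tb)\}.$$
Its mean is $N^{-1}\sum_i\{\pi(x_i^T\beta^*)-\pi(x_i^Tb)\}^2$ and its variance is at most $1/N$.

For a random sample, put $T=V^TV'$, where $V$ and $V'$ average $\{Z_i-\pi(\tilde x_i^Tb)\}\tilde x_i$ over disjoint blocks of size $\lfloor N/2\rfloor$. Independent vectors with common mean $v$ and covariance $\Gamma$ satisfy
$$E(V^TV')=\|v\|^2,\qquad \mathrm{var}(V^TV')=2v^T\Gamma v+\mathrm{tr}(\Gamma^2).\tag{S1}$$
Here $v=s(b)$, $\|v\|^2\le\bar K$ and $\|\Gamma\|\le\bar K/\lfloor N/2\rfloor$.

In both cases, $\mathrm{var}(T)\le C/N$. Lemma S1 and the Lipschitz continuity of $\pi$ give
$$c_1\min(\|b-\beta^*\|^2,1)\le E(T)\le C\|b-\beta^*\|^2.$$
Let $W=c_1^{-1}[T+\{2C/(\vartheta N)\}^{1/2}]_+$, and report $\mathbb R$ if $W\ge1$. Except with probability $\vartheta/2$, $W<1$ implies $\|b-\beta^*\|^2\le W$.

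*Step 2: correcting the pilot.* Let $c=c(K)$. By Lemma S1(c), the compact convex set
$$\Big\{N^{-1}\sum_iw_i\pi'(x_i^Tb)x_i:\ w\in[-1,1]^N\Big\}$$
has support function at least $c$ on the unit sphere, so it contains $c\alpha$. Take the representing $w$ of least norm and define
$$\hat\psi=\alpha^Tb+(cN)^{-1}\sum_iw_i\{Z_i-\pi(x_i^Tb)\}.$$
Taylor's theorem, with $|\pi''|\le1$, gives
$$c|\hat\psi-\alpha^T\beta^*|\le\Big|N^{-1}\sum_iw_i\{Z_i-\pi(x_i^T\beta^*)\}\Big|+K\|b-\beta^*\|^2.$$
Given $X$, the first term exceeds $(\vartheta N)^{-1/2}$ with probability at most $\vartheta/4$. Hence reporting $\hat\psi\pm c^{-1}\{(\vartheta N)^{-1/2}+KW\}$ gives the required coverage.

Under the stated hypotheses, for a sufficiently large fixed $K$, all checks pass with probability tending to one and $W=O_P(N^{-1/2}+\|b-\beta^*\|^2)$. ∎

*Proof of Theorem 1.* Compute the pilot of Lemma S3 from the first $\lceil N/\log N\rceil$ rows. Apply Proposition 4 to the remaining rows, which are regular with probability tending to one by Lemma S2. ∎

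*Proof of Corollary 1.* Take a duplicated standard Gaussian design with $N=\lfloor\min(m_n,n)/2\rfloor$ rows and $\lfloor4N/5\rfloor$ columns. Add $n-2N$ observations, each with its own indicator covariate and all other covariates zero. Use the interval of Theorem 1 on the duplicated part.

Extend the vectors of Proposition 1(b) by setting each new coordinate equal to the corresponding response. They then separate all the data, with at most $2N\le m_n$ ties. The conclusions hold jointly over design and responses, so by averaging they hold along some deterministic sequence of designs. ∎

*Proof of Theorem 2.* At $\beta^*=0$, $D\sim\mathrm{Bin}(N,1/2)$. The central limit theorem gives $\mathrm{pr}(D\ge D_0)\to\Phi(a-z_{1-\vartheta})$, so Proposition 2 attains the limit. It remains to prove the upper bound for $a<\infty$. Put $k=N-p$, and let $E_0$ denote expectation over the design and responses at $\beta^*=0$.

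For each set $S$ of $k+1$ rows, choose $v_S\ne0$ orthogonal to the other $p-1$ rows. Almost surely, $\alpha^Tv_S\neq0$ and $x_i^Tv_S\ne0$ for $i\in S$. Given $X$, the set $I$ takes finitely many values, and none of the bounded ones contains $\pm t\alpha^Tv_S$ when $t$ is large. So $I$ is bounded with probability at most $\vartheta$ under the parameter $\pm tv_S$, and also in the limit $t\to\infty$.

Relative to independent fair responses, the limiting distribution has density
$$\prod_{i\in S}4\cdot1\{Y_i=Y_i'=\sigma_i\},\qquad \sigma_i=\pm\,\mathrm{sign}(x_i^Tv_S).$$
Let $L$ be the average of these densities over $S$ and the common sign. Then $E_0(L\,1\{I\text{ bounded}\})\le\vartheta$. Let $L_0$ be the average over $S$ of $\prod_{i\in S}2\cdot1\{Y_i=Y_i'\}$. We show that $E_0(L-L_0)^2\to0$.

Draw $S,S'$ and their signs independently, and put $H=|S\cap S'|$. Let $a_j$ be the probability, given $H=j$ and averaged over $X$, that $\sigma$ and $\sigma'$ agree on $S\cap S'$. Multiplying out the products gives
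$$E_0L^2=E(4^Ha_H),\qquad E_0(LL_0)=E_0L_0^2=E(2^H).$$
Comparison with sampling with replacement gives $E(8^H)\le\exp\{7(k+1)^2/N\}=O(1)$, so $4^H$ is uniformly integrable. If $a=0$, then $\mathrm{pr}(H=0)\to1$ and the claim follows. If $a>0$, then $k\to\infty$, and it suffices to show that $a_j\to2^{-j}$ for each fixed $j\ge1$.

The column space of $X$ is distributed as the kernel of a $k\times N$ standard Gaussian matrix $G$, and $Xv_S$ is the kernel vector supported on $S$. Write $Q=S\cap S'$, and let $w$ be the restriction of $\pm Xv_S$ to $Q$. Then $G_Qw$ lies in the span of the columns indexed by $S\setminus Q$. That span is a uniform random subspace of dimension $k+1-j$, so it meets the range of $G_Q$ in a uniformly distributed line.

Given $G_Q$, the signs of $w$ are therefore distributed as those of $(G_Q^TG_Q)^{-1/2}g$, with $g\sim N_j(0,I_j)$. The same holds independently for $S'$. Since $G_Q^TG_Q/k\to I_j$ in probability, both sign vectors are asymptotically uniform, and $a_j\to2^{-j}$.

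It follows that $E_0(L_0\,1\{I\text{ bounded}\})\le\vartheta+o(1)$. Now
$$L_0=2^{k+1}\binom{N-D}{k+1}\Big/\binom N{k+1}$$
is non-increasing in $D$, and $D\sim\mathrm{Bin}(p-1,1/2)$ under the distribution with density $L_0$. By the Neyman–Pearson lemma, $\mathrm{pr}(I\text{ bounded})$ is at most the power against $\mathrm{Bin}(N,1/2)$ of the upper-tail test of size $\vartheta+o(1)$. This power tends to $\Phi(a-z_{1-\vartheta})$. ∎

*Proof of Theorem 3.* We first analyse the interval of section 5.4 for fixed $K,\epsilon,\vartheta$. By Proposition 3, we may suppose that $p\le n$ and that $\tilde F$ is $\bar K$-regular. In Steps 1–3, all bounds are uniform over such $p$ and $F$, and over all $\alpha$ and $\beta^*$.

Define the deterministic quantities $\theta_j=E\hat\theta_j$ and $t_j(x)=Eh_j(x^T\hat\theta_j)$. Independence of the copies gives
$$g_j=E\hat g_j=E[\{Z-q(t_j(\tilde x))\}\tilde x],\qquad r_j=E\hat r_j=ER\{t_j(\tilde x)\},$$
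and $\theta_{j+1}=\theta_j+g_j/\bar K$.

*Step 1: concentration.* Let $\tilde X$ have rows $\tilde x_i^T$ and put $\Lambda=1+\|\tilde X\|^2/l$. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $r$, whose expectation has norm at most $\mu$, the norm of the sum exceeds $t\geq\mu$ with probability at most $p(e\mu/t)^{t/r}$. With $r=Kn$ and $\mu=\bar Kn$, this gives $E\Lambda^k=O\{(\log n)^k\}$ for each fixed $k$.

For fixed data, let $\ell_j$ be the Lipschitz constant of $\hat\theta_j$ as a function of $U\in[0,1]^n$. On $[-M_j,M_j]^d$, the functions $q[\cdot]$ and $R[\cdot]$ and their gradients are bounded by $CM_j^d$. The vector with entries $U_i\{Z_i-q[t_{i1},\ldots,t_{id}]\}$ therefore has Lipschitz constant at most $CM_j^d(1+\|\tilde X\|\ell_j)$, and likewise for $R$.

Hence $\hat g_j$ and $\hat r_j$ have Lipschitz constants at most $Cl^{-1/2}M_j^d\Lambda(1+l^{1/2}\ell_j)$. By induction,
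$$1+l^{1/2}\ell_j\le(C\Lambda)^j(M_0\cdots M_{j-1})^d.$$
Observation $i$ has no effect when $U_i=0$, so Lemma S5 applies. It gives
$$\sup_{\|x\|^2\le Kn}\mathrm{var}(x^T\hat\theta_j)=O(M_j/\log n).\tag{S2}$$

Lemma S5 also bounds the norms of the covariance matrices of $\hat\theta_J$, $\hat g_J$ and $\hat r_J$ by $n^{-1}$ times a power of $\log n$. Their means are bounded by a power of $\log n$, since $\|g_j\|+|r_j|\le CM_j^d$. By (S1), the four statistics
$$\alpha^T\hat\theta_J,\qquad\hat\theta_J^T\hat\theta_J',\qquad\hat g_J^T\hat g_J',\qquad\hat r_J$$
are within $o_P(1)$ of $\alpha^T\theta_J$, $\|\theta_J\|^2$, $\|g_J\|^2$ and $r_J$, respectively.

*Step 2: the effect of clipping.* Let $\|x\|^2\le Kn$. If $|x^T\theta_j|\le M_j/2$, then (S2) and the inequality $(|w|-M_j/2)_+\le w^2/(2M_j)$ give $t_j(x)-x^T\theta_j=o(1)$.

If $x^T\theta_j>M_j/2$, then $M_j/2-O(M_j^{1/2})\le t_j(x)\le M_j$, because $h_j$ is Lipschitz with constant one. The negative case is symmetric. Thus, for large $n$ and uniformly in $x$,
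$$|t_j(x)|\le2|x^T\theta_j|+1,\qquad \pi\{t_j(x)\}-\pi(x^T\theta_j)=o(1).\tag{S3}$$
By (2), (3) and the Cauchy–Schwarz inequality,
$$\|g_j-s(\theta_j)\|\le\zeta(\bar Kr_j)^{1/2}+o(1).\tag{S4}$$

*Step 3: coverage.* By Step 1, outside an event of probability $o(1)$, the checks (4) imply
$$\|\theta_J\|\le4K\le\bar K,\qquad\|g_J\|\le4\delta,\qquad r_J\le5.$$
Then (S4) gives $\|s(\theta_J)\|\le5\delta=c(\bar K)\epsilon/2$ for large $n$. Lemma S1(b) yields $\|\beta^*-\theta_J\|\le\epsilon/2$, with no prior bound on $\beta^*$.

Since $\alpha^T\hat\theta_J-\alpha^T\theta_J=o_P(1)$, the probability of non-coverage tends to zero uniformly. Choose $n_0$ so that it is at most $\vartheta$ for $n>n_0$. Coverage then holds for every $n$.

*Step 4: length.* Suppose Condition 1 holds and $K\ge K_0$. By Proposition 3, $\tilde F$ is $\bar K$-regular for large $n$.

The function $-s$ is the gradient of the convex risk $E\log(1+e^{-Y\tilde x^T\theta})$, whose Hessian has norm at most $\bar K/4$. So the map $\theta\mapsto\theta+s(\theta)/\bar K$ is non-expansive and fixes $\beta^*$. Let $\theta_j^\circ$ be its iterates from zero. Then $\|\theta_j^\circ\|\le2K$, and $\|s(\theta_j^\circ)\|$ is non-increasing. Each step lowers the risk, initially $\log 2$, by at least $\|s(\theta_j^\circ)\|^2/(2\bar K)$. Therefore
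$$\|s(\theta_J^\circ)\|^2\le2\bar K/J\le\delta^2.$$

If $\|\theta_j\|\le3K$, then (3), (S3) and Condition 1 give $r_j\le2e^{2/A}\le3$. In that case (S4) gives $\|g_j-s(\theta_j)\|\le\delta/J$ for large $n$. Induction using non-expansiveness now shows that
$$\|\theta_j-\theta_j^\circ\|\le j\delta/(J\bar K),\qquad\|\theta_j\|\le3K\qquad(j\le J).$$
Consequently $\|\theta_J\|\le3K$, $r_J\le3$ and $\|g_J\|\le\delta+\delta/4+\delta/J\le3\delta$. By Step 1, all checks in (4) pass with probability tending to one.

*Step 5: combining the intervals.* Intersect the intervals over $K=1,2,\ldots$, with $\epsilon=1/K$ and error probabilities $2^{-K}\vartheta/6$. Intersect also with the interval of Proposition 4, with error probability $\vartheta/6$ and the pilot split off as in Theorem 1. The result $I_U$ has error probability at most $\vartheta/3$ and both stated length properties.

To remove the auxiliary randomisation, report the convex hull of
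$$\{\psi:\mathrm{pr}(\psi\in I_U\mid\text{data})>2/3\}.$$
Markov's inequality bounds its error probability by $\vartheta$. Any two points of the displayed set lie together in $I_U$ with conditional probability above $1/3$. So the probability that the reported length exceeds any given value is at most three times the corresponding probability for $I_U$. ∎

*Proof of Theorem 4.* For a unit vector $v$ with $\alpha^Tv\neq0$, let $F_v=N_p(0,I_p-vv^T)$. Under $F_v$, every parameter $tv$ gives the same distribution of the data, with fair responses independent of $X$. Letting $t\to\infty$ shows that a sampling-exact set is unbounded with probability at least $1-\vartheta$. This remains true after averaging over uniform $v$.

Both this mixture and the standard Gaussian distribution of $X$ are invariant under right multiplication by orthogonal matrices. Their likelihood ratio $L$ is therefore that of $XX^T$, which is Wishart with $p-1$ or $p$ degrees of freedom. Thus $L\propto\det(XX^T)^{-1/2}$.

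Under the standard Gaussian distribution, the determinant is a product of independent $\chi_k^2$ variables, $k=p-n+1,\ldots,p$. Since $E(\chi_k^{-2})=1/(k-2)$ and $E(\chi_k^{-1})\ge k^{-1/2}$,
$$EL^2\le\prod_{k=p-n+1}^p\frac k{k-2}=\frac{p(p-1)}{(p-n)(p-n-1)}.$$
The Cauchy–Schwarz inequality gives $(1-\vartheta)^2\le EL^2\cdot\mathrm{pr}(I\text{ unbounded})$. ∎

### S2. Proofs of additional results

**Lemma S1.** *There is a $c=c(K)\in(0,1]$ such that, for every $K$-regular $\nu$, $\|b\|\le K$, $\beta\in\mathbb R^p$ and unit $u$:*

*(a) $\int\{\pi(x^T\beta)-\pi(x^Tb)\}^2d\nu\ge c\min(\|\beta-b\|^2,1)$;*

*(b) $\|\int\{\pi(x^T\beta)-\pi(x^Tb)\}x\,d\nu\|\ge c\min(\|\beta-b\|,1)$;*

*(c) $\int\pi'(x^Tb)|x^Tu|\,d\nu\ge c$.*

*Proof.* Regularity gives $\nu\{|x^Tu|\ge1/(2K)\}\ge1/(2K)$ and $\nu(|x^Tb|>2K^2)\le1/(4K)$. So on a set of mass at least $1/(4K)$, both $|x^Tu|\ge1/(2K)$ and $|x^Tb|\le2K^2$. This proves (c).

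Write $\beta-b=ru$ with $r\ge0$. The difference $\pi(x^T\beta)-\pi(x^Tb)$ has everywhere the sign of $x^Tu$. On the set above, its magnitude is at least $\pi'(2K^2+1)\min\{r/(2K),1\}$. Integrating its square gives (a), and integrating it against $x^Tu$ gives (b). ∎

**Lemma S2.** *Condition 2 implies Condition 1.*

*Proof.* Only regularity needs proof. For $k\ge p$, the singular values of a $k\times p$ standard Gaussian matrix lie within $p^{1/2}+t$ of $k^{1/2}$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

Take $t=(1-\kappa^{1/2})N^{1/2}/3$, and apply a union bound over the sets $S$ of at least $(1-\eta)N$ rows, for a sufficiently small fixed $\eta>0$. For some constants $C\ge1$ and $c>0$, with probability tending to one, $\|X\|^2\le CN$ and $\|X_Su\|^2\ge cN$ for all such $S$ and all unit $u$.

For a given $u$, the rows with $(x_i^Tu)^2\le C/\eta$ form one such set. On these rows, $\min(|x_i^Tu|,1)\ge\eta(x_i^Tu)^2/C$. Summing proves regularity. ∎

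**Lemma S3.** *Assume Conditions 2 and 3. Let $\hat{\mathcal R}$ be the average negative log-likelihood of $N_0=\lceil N/\log N\rceil$ rows, with one response each. If $b$ minimises $\hat{\mathcal R}(b)+\lambda\|b\|_1$, where $\lambda=N_0^{-1/2}\log N$, then $\|b-\beta^*\|^2=o_P(N^{-1/2})$.*

*Proof.* This is a standard lasso argument. Let $X_0$ contain the rows used, and let $S$ be the support of $\beta^*$. By Gaussian tail bounds, with probability tending to one,
$$\max_{i,j}|x_{ij}|\le\log N,\qquad\max_i|x_i^T\beta^*|\le C(\log N)^{1/2},\qquad\|\nabla\hat{\mathcal R}(\beta^*)\|_\infty\le\lambda/2.$$
By Theorem 1 of Raskutti et al. (2010), also with probability tending to one,
$$N_0^{-1/2}\|X_0v\|\ge\|\Sigma^{1/2}v\|/4-9(\max_j\Sigma_{jj}\log p/N_0)^{1/2}\|v\|_1\quad\text{for all }v.\tag{S5}$$

Let $\mathcal V$ be the convex set of $v$ for which the penalised objective at $\beta^*+v$ is no larger than at $\beta^*$. For $v\in\mathcal V$,
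$$0\le\hat{\mathcal R}(\beta^*+v)-\hat{\mathcal R}(\beta^*)-v^T\nabla\hat{\mathcal R}(\beta^*)\le\lambda(3\|v_S\|_1-\|v_{S^c}\|_1)/2.\tag{S6}$$
In particular, $\|v\|_1\le4|S|^{1/2}\|v\|$.

If also $\|v\|_1\le1/\log N$, then $\max_i|x_i^Tv|\le1$. Taylor's theorem and (S5) then bound the middle of (S6) below by $N^{-o(1)}\|v\|^2$. Hence
$$\|v\|^2\le|S|N^{-1+o(1)},\qquad\|v\|_1\le N^{-\xi+o(1)}.$$
For large $N$, no member of $\mathcal V$ therefore has $\|v\|_1=1/\log N$. As $\mathcal V$ is convex and contains zero, the bounds hold throughout $\mathcal V$, and in particular at $b-\beta^*$. ∎

**Lemma S4.** *For all $A,\zeta>0$, there are polynomials $q$ and $R$ satisfying (3).*

*Proof.* Polynomial multiples of $e^{-t^2/(2A)}$ are uniformly dense in the continuous functions vanishing at infinity. Indeed, if a finite signed measure $\mu$ annihilates them, then $e^{-t^2/(2A)}\mu(dt)$ has an entire Fourier transform with all derivatives zero at the origin, so $\mu=0$.

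Choose $q$ with $(q-\pi)^2\le\zeta^2e^{t^2/A}/4$, and let $R$ be a partial sum of the power series of $e^{t^2/A}$. One partial sum of high degree satisfies (3) outside a compact set. The partial sums increase and converge uniformly on that set, so a later one satisfies (3) everywhere. ∎

**Lemma S5.** *Let $\Psi$ be a square-integrable real function of independent observations $W_1,\ldots,W_n$ and of independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$, independent of the observations. Suppose that $\Psi$ does not depend on $W_i$ when $U_i=0$, and is Lipschitz in $U$ with constant $\ell(W)$. Then $\mathrm{var}(\Psi)\le E\ell(W)^2$.*

*Proof.* Let $\Psi_i$ be the value of $\Psi$ with $U_i$ set to zero. It does not depend on $(W_i,U_i)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) therefore gives $\mathrm{var}(\Psi)\le\sum_iE(\Psi-\Psi_i)^2$.

By the Cauchy–Schwarz inequality, $(\Psi-\Psi_i)^2\le\int_0^1(\partial\Psi/\partial U_i)^2\,dU_i$. Since $U_i$ is uniform, taking expectations and summing gives $\mathrm{var}(\Psi)\le E\|\nabla_U\Psi\|^2\le E\ell(W)^2$. ∎
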